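\documentclass{llncs}

\usepackage{amsmath,amssymb,booktabs}

\title{Coalition structure generation with few known player types:
a proof by one exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\sloppy
\maketitle

\begin{abstract}
We reconsider the theorem of Aziz and de Keijzer that an optimal coalition
structure can be found in polynomial time if the players are given in a
constant number of classes of interchangeable players and coalition values
can be queried in polynomial time. The proofs we know of translate the game
into a problem on integer vectors, solve that problem, and translate the
solution back. We give a short proof without the translation: the classical
dynamic program over coalitions is restricted to polynomially many of them,
and one exchange of two players shows that nothing is lost. The proof also
works when each class is only ordered so that higher players have a
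comparative advantage in larger coalitions. Such games may have as many
types as players.
\end{abstract}

\section{Introduction}

A group of cooperating agents often has to decide how to split into teams.
If a team $C$ earns $v(C)$, the most efficient choice is a partition $\pi$
of the agents for which $\sum_{C\in\pi}v(C)$ is largest. Finding one is the
\emph{coalition structure generation problem}, or {\sc OptCS};
see~\cite{RMWJ15} for a survey. For $n$ agents, a dynamic program that goes
back to Yeh~\cite{Yeh86} solves it in $O(3^n)$ steps by computing an optimal
partition of every subset of the agents.

Shrot et al.~\cite{SAK10} studied coalitional games in which the agents fall
into a few types. Aziz and de Keijzer~\cite[Theorem~1]{AK11} proved that
{\sc OptCS} is solvable in polynomial time when the types are known, their
number $k$ is constant, and $v$ can be evaluated in polynomial time. They
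describe a coalition by its \emph{count vector}, which records how many
members it has of each type, and solve a recurrence on these vectors. Ueda
et al.~\cite{UKIY11} take count vectors as the representation of the game
and treat {\sc OptCS} as a multidimensional knapsack problem.
Onn~\cite[Theorem~2.3]{Onn21} reduces a more general problem on count
vectors to a shortest path problem in an acyclic digraph.

To obtain the theorem from the definition of a player type by any of these
routes, one has to
\begin{enumerate}
\item[(a)] observe that the value of a coalition is determined by its count
vector;
\item[(b)] set up and solve an auxiliary problem on vectors;
\item[(c)] check that every coalition structure gives an auxiliary solution
of the same value; and
\item[(d)] turn an auxiliary solution back into disjoint coalitions of the
same total value.
\end{enumerate}
None of these steps is hard, but the detour through vectors is unnecessary.

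\paragraph{Contribution}
We prove the theorem of Aziz and de Keijzer directly on coalitions
(Theorem~\ref{thm:main}), for all games, including those that are not
monotonic or take negative values. The algorithm is a one-line recurrence
whose entries are actual partitions, so its last entry is the answer. Steps
(a), (c) and (d) are replaced by one exchange of two players, to which the
definition of a player type applies as it stands. No earlier result is used.
Because step (a) is absent, the proof carries over to games in which (a) is
false but the classes satisfy an ordering condition
(Proposition~\ref{pro:ordered}).

The simplification lies in the argument, and we claim no gain in speed. The
algorithm is still a dynamic program, and its states correspond one-to-one
to those of~\cite{AK11}. The tools are also classical. Restricting a subset
dynamic program to the down-closed sets of a partial order is a technique
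from scheduling~\cite{BS78}, where exchange arguments are likewise used to
discard states~\cite{CPPW14}. Chakravarty et al.~\cite{COR82} and Anily and
Federgruen~\cite{AF91} solve partitioning problems on a single ordered set
by showing that some optimal partition respects the order. We apply these
ideas to an arbitrary order imposed on each player type.

\section{Preliminaries}

This section fixes the terminology, which follows~\cite{AK11}.

\subsection{Coalitional games}

\begin{definition}[Coalitional game]
A \emph{coalitional game} $(N,v)$ consists of players $N=\{1,\ldots,n\}$ and
a function $v:2^N\to\mathbb{R}$ with $v(\varnothing)=0$. Subsets of $N$ are
called \emph{coalitions}.
\end{definition}

\begin{definition}[Player types]\label{def:type}
Players $i$ and $j$ have the same \emph{type} if
$v(A\cup\{i\})=v(A\cup\{j\})$ for all $A\subseteq N\setminus\{i,j\}$. A
partition $P$ of $N$ into \emph{classes} is a \emph{valid type-partition} if
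any two players in a common class have the same type.
\end{definition}

\subsection{Problem definition}

\begin{definition}[Optimal partition]
The \emph{welfare} of a partition $\pi$ of a coalition $S$ is
$v(\pi)=\sum_{C\in\pi}v(C)$. We call $\pi$ \emph{optimal} if no partition of
$S$ has higher welfare. A \emph{coalition structure} is a partition of the
whole set $N$.
\end{definition}

\begin{definition}[Problem {\sc OptCS($k$-types)}]
The input is a game $(N,v)$, accessed through queries to $v$, together with
a valid type-partition $P$ that has at most $k$ classes. The task is to
output an optimal coalition structure.
\end{definition}

We only ever form and compare sums of at most $n$ values of $v$. Our claims
of polynomial time therefore hold both for real values with unit-cost
arithmetic and for rational values written in binary.

\section{Games with a fixed number of player types}

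We first prove the theorem. The two subsequent subsections are supplements
on which the proof does not depend.

\subsection{The algorithm and its proof}

\begin{theorem}[Aziz and de Keijzer~\cite{AK11}]\label{thm:main}
Let $k$ be fixed. If each query to $v$ takes polynomial time, then
{\sc OptCS($k$-types)} can be solved in polynomial time.
\end{theorem}

\begin{proof}
Call a coalition \emph{initial} if, along with each of its members, it
contains all smaller players of that member's class. An initial coalition is
formed by choosing a prefix of each class, so there are at most $(n+1)^k$ of
them, including $\varnothing$ and $N$. Let $\pi_\varnothing$ be the empty
partition. For the other initial coalitions $S$, in order of increasing
size, let $\pi_S$ be a partition of highest welfare among the candidates
\begin{equation}\label{eq:rec}
\pi_R\cup\{S\setminus R\},\qquad R\subsetneq S \text{ initial}.
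\end{equation}
Output $\pi_N$. There are at most $(n+1)^{2k}$ candidates in all, each
evaluated with at most $n$ queries, so this takes polynomial time.

We show by induction on $|S|$ that $\pi_S$ is optimal. This is clear for
$S=\varnothing$. Otherwise, among all coalitions that occur in optimal
partitions of $S$, choose $C$ with the largest sum $\sum_{i\in C}i$, and let
$\pi$ be an optimal partition of $S$ containing $C$.

Then $R=S\setminus C$ is initial. If it were not, some class would contain
players $i<j$ with $j\in R$ and $i\notin R$, and $i$ would lie in $C$
because $S$ is initial. Let $i$ and $j$ trade places in $\pi$. By
Definition~\ref{def:type}, both affected coalitions keep their values, so
the new partition is optimal. But it contains $(C\setminus\{i\})\cup\{j\}$,
whose sum exceeds that of $C$, a contradiction.

Hence $\pi_R\cup\{C\}$ is a candidate in~(\ref{eq:rec}). Since $\pi_R$ is
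optimal by induction and $\pi\setminus\{C\}$ is a partition of $R$,
\[
v(\pi_S)\;\ge\;v(\pi_R)+v(C)\;\ge\;v(\pi\setminus\{C\})+v(C)\;=\;v(\pi).
\]
So $\pi_S$ is optimal. \qed
\end{proof}

\subsection{Running time}

The theorem asserts only polynomial time, but the proof in~\cite{AK11} gives
an explicit bound. Routine caching yields the same bound here. This is the
only place where we use count vectors.

\begin{proposition}\label{pro:time}
For fixed $k$, a valid type-partition and unit-cost arithmetic, the
algorithm of Theorem~\ref{thm:main} can be implemented in time
$O(n^k\cdot\mathrm{time}(v)+n^{2k})$, where $\mathrm{time}(v)$ bounds the
cost of one query.
\end{proposition}

\begin{proof}
Given a coalition $C$, repeatedly replace a member by a smaller non-member
of the same class. Each step preserves the value and lowers the sum, so the
process ends in an initial coalition $C^*$ with the value and the count
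vector of $C$. It is thus enough to query the $O(n^k)$ initial coalitions
and store their values in an array indexed by count vectors. The index of
$(S\setminus R)^*$ is the index of $S$ minus that of $R$. Store $\pi_S$ as
its welfare and a pointer to the chosen $R$. Each of the $O(n^{2k})$
candidates then costs constant time, and $\pi_N$ is obtained by following at
most $n$ pointers. \qed
\end{proof}

\subsection{An application of the proof of Theorem~\ref{thm:main}}

The proof of Theorem~\ref{thm:main} uses player types only to ensure that
one particular exchange does not lower the welfare. An inequality is enough
for this.

\begin{proposition}\label{pro:ordered}
Let $k$ be fixed and let each query to $v$ take polynomial time. Suppose we
are given a partition $P$ of $N$ into at most $k$ classes such that
\begin{equation}\label{eq:ordered}
v(A\cup\{j\})-v(A\cup\{i\})\;\ge\;v(B\cup\{j\})-v(B\cup\{i\})
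\end{equation}
for all $i<j$ in a common class and all disjoint
$A,B\subseteq N\setminus\{i,j\}$ with $|A|\ge|B|$. Then the algorithm in the
proof of Theorem~\ref{thm:main} finds an optimal coalition structure in
polynomial time.
\end{proposition}

\begin{proof}
Follow the proof of Theorem~\ref{thm:main}, but choose $C$ of largest size
and, subject to that, of largest sum. Only the exchange of $i\in C$ and
$j\in R$ has to be checked again. Let $D\in\pi$ contain $j$, and put
$A=C\setminus\{i\}$ and $B=D\setminus\{j\}$. The choice of $C$ gives
$|A|\ge|B|$. The exchange changes the welfare by the left side
of~(\ref{eq:ordered}) minus the right side, so the new partition is optimal.
It contains $A\cup\{j\}$, which has the same size as $C$ and a larger sum, a
contradiction. \qed
\end{proof}

For a valid type-partition, both sides of~(\ref{eq:ordered}) vanish. For an
example of another kind, let $h$ be any function with $h(0)=0$, let $g$ be
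positive and nondecreasing, and set
\[
v(C)=h(|C|)+g(|C|)\sum_{i\in C}i .
\]
The left side of~(\ref{eq:ordered}) equals $(j-i)\,g(|A|+1)$. This is
nondecreasing in $|A|$, so the condition holds with the single class $N$. It
is also positive, so the $n$ players have $n$ different types and step (a)
fails for this class. Games like this one belong to the tradition of ordered
partitioning problems~\cite{COR82,AF91}. We mention the example because it
shows that our proof does not use step (a) implicitly.

\section{Conclusions}

\begin{table}[t]
\centering
\scriptsize
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Proof & Problem that is solved & Use of player types\\
\midrule
Aziz and de Keijzer~\cite{AK11} & recurrence on count vectors
 & translation to vectors and back\\
Ueda et al.~\cite{UKIY11} & multidimensional knapsack
 & translation to vectors and back\\
Onn~\cite{Onn21} & shortest path in a layered digraph
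 & translation to vectors and back\\
Theorem~\ref{thm:main} & {\sc OptCS} on initial coalitions
 & one exchange of two players\\
\bottomrule
\end{tabular}
\medskip
\caption{Routes to a polynomial-time algorithm for {\sc OptCS($k$-types)},
for fixed $k$ and polynomial-time queries}
\label{tab:summary}
\end{table}

When the players are given in a constant number of types, the tractability
of coalition structure generation comes down to one observation: some
optimal partition of a nonempty initial coalition has a part whose removal
leaves an initial coalition. The usual dynamic program therefore never needs
to leave this polynomial-size family. The observation follows from a single
exchange, and it remains true under the weaker
condition~(\ref{eq:ordered}). Table~\ref{tab:summary} compares this proof
with the earlier ones.

\end{document}
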